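# Pass@K Replay: How Many Attempts Make Reinforcement Learning Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pass-at-$k$ policy optimization rests on the belief that $n$ independent attempts at a task, when used jointly, can drive learning on problems that are otherwise out of reach. We determine when this is so. Each task is a different unknown Markov decision process with at most $d$ state-action pairs, and the goal is to come within $\varepsilon$ of the best pass@k over a policy class $\Pi$. We assume no coverage by a base model, no realizability and no relation between the tasks. With one attempt per task, this problem is known to be exponentially hard.

We prove that $n\ge 4kd/\varepsilon$ independent on-policy attempts per task, on $12k\ln|\Pi|/\varepsilon^2$ tasks, always suffice, even when an adversary chooses the tasks. The method replays each policy on the transitions found by the batch and credits its marginal contribution to the best reward. With a large $k$, it also solves during training almost every task that any one policy in $\Pi$ solves.

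The threshold $kd/\varepsilon$ is optimal up to logarithmic factors, and we find the trade-off below it. If the batch is too small by a factor $m$, for $m$ up to about $\sqrt d$, then $\exp(\tilde\Theta(m))$ tasks are necessary and sufficient. The lower bound allows each attempt to depend on all earlier ones, so in the worst case independent sampling is essentially as good as any sequential search.

## 1 Introduction

Reinforcement learning (RL) for reasoning models visits many tasks and draws a batch of independent attempts at each. Walder and Karkhanis [1] argue that scoring these attempts separately wastes the batch. They transform the rewards jointly so as to optimize the pass@k, and they observe progress on hard task sets where ordinary training makes almost none. They suggest exploration as the explanation.

Their theorems concern gradient estimation, which leaves the larger question open. Can a batch of independent attempts make an intractable RL problem tractable, and if so, how large must the batch be?

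There are two reasons for doubt. With one attempt per task, competing with a policy class can require exponentially many tasks, even when each task has two states per step [2, 3]. Moreover, a single parallel batch of subexponential size cannot explore an unknown task [4]. We show that the two obstacles can be overcome together. The learner need not explore any one task fully, because the batches on earlier tasks teach it where to sample on later ones.

**Related Literature.** Marginal gain estimators for the gradient of the best-of-$k$ reward appear in [1, 5, 6]. Poiani et al. [7] study the sample complexity of this objective for one tabular task with a generative model. Guarantees across tasks, such as [8], use realizability and coverage by a base model. Without such conditions, policy learning is exponentially hard in general [9], and it stays hard with a simulator or with exploratory resets [10]. Known positive results restrict the policy class [11], combine two kinds of resets in block MDPs [10], or reveal the adversary's choice after each round [12]. We know of no earlier result that determines how many attempts per task remove this hardness. The analogous question for supervised learning is studied in [13].

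Our method combines familiar parts. Evaluating policies on reused transitions goes back to [14, 15, 16], and states repeated within a batch are used for credit assignment in [17]. Treating unknown transitions as maximally rewarding is the idea of R-max [18]. Multiplicative weights with optimistic evaluation appear in [12], and our update is that of [19]. The lower bound uses planted parities, as do [20, 21]. The matching upper bound is inspired by extrapolation in the unseen species problem [22, 23].

**Overview and Contributions.** The governing quantity is
$$
m=\frac{kd}{n\varepsilon}.
$$
Section 2 fixes the model. Section 3 shows that $O(k\ln|\Pi|/\varepsilon^2)$ tasks suffice when $m\le1/4$ (Theorem 1). It also bounds the tasks left unsolved during training (Corollary 1) and gives a version that needs only a pass@1 optimizer for known simulators (Theorem 2). Section 4 shows that every learner needs $\exp(\Omega(\min\{m,\sqrt d\}))$ tasks (Theorem 3), and gives an estimator that attains the exponent $m$ up to logarithmic factors (Theorem 4). Section 5 extends the positive result to infinite state spaces.

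**How to Apply this Method.** Draw $n$ attempts at a task. Set aside $k-1$ of them and let $y$ be their best reward. Store the transitions of the others in a table. Run each candidate policy against the table, awarding the maximum reward if it requests a missing transition. Reinforce the policy by the amount by which its reward exceeds $y$. Appendix B gives code.

The method must be able to recognize when two attempts reach the same state, such as the same proof goal or tool configuration. If every token prefix counts as a distinct state, then $d$ is exponentially large and our tabular bounds are not useful.

## 2 Tasks, Attempts and Marginal Gains

A *task* $M$ consists of a prompt, which the learner sees, and a Markov decision process (MDP), which it does not. The MDP has a fixed start state and at most $d$ state-action *pairs*. Taking a pair $e$ yields an *outcome* $o\sim P(\cdot|e)$ from a finite set. The outcome names the next state or ends the attempt, and it may carry a reward. No state can recur within an attempt. Thus $d$ is at most the horizon times the number of pairs per step.

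An *attempt* $x$ is the observed sequence of pairs and outcomes. Its reward $g(x)\in[0,1]$ is a known function of that sequence, such as the verdict recorded in its last outcome.

A *policy* chooses actions, possibly at random, from the prompt and the history of the current attempt. We write $p(e)$ for the probability that an attempt of policy $p$ contains $e$. The class $\Pi$ is finite and known, with $|\Pi|\ge2$. A distribution $w$ on $\Pi$ is identified with the policy that draws $\pi\sim w$ afresh for each attempt. The objective is
$$
J_M(p)=\mathbb E\max_{i\le k}g(x_i),\qquad x_1,\dots,x_k\sim p\ \text{ independently}.
$$
For binary rewards this is the pass@k.

A *learner* receives $T\ge1$ tasks in turn and makes $n$ attempts at each. In general its attempts may follow any rule and depend on everything seen so far. Our algorithms draw all $n$ attempts at task $M_t$ independently from one distribution $w_t$. Their *average regret* is
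$$
\max_{w^*}\ \frac1T\,\mathbb E\sum_{t=1}^T\big[J_{M_t}(w^*)-J_{M_t}(w_t)\big],
$$
where $M_t$ may depend on all earlier rounds.

If the tasks are i.i.d., let $J=\mathbb E_MJ_M$. For $\varepsilon\in(0,1]$, a learner is *$\varepsilon$-optimal* if it outputs a policy $\hat p$ with $\mathbb E J(\hat p)\ge\max_wJ(w)-\varepsilon$.

Define the *marginal gain* of a policy $q$ over a level $y$ by
$$
G(q,y)=\mathbb E_{x\sim q}\,(g(x)-y)_+ .
$$
The transformation $s^{(\mathrm{loo}-1)}$ of [1] averages exactly such gains over subsets of the batch.

**Lemma 1.** *$J_M(w)$ is concave in $w$. If $y$ is the best reward of $k-1$ independent attempts from $p$, with $y=0$ when $k=1$, then for every policy $q$*
$$
J_M(q)-J_M(p)\le k\,\mathbb E_y\big[G(q,y)-G(p,y)\big],\qquad \mathbb E_yG(p,y)\le \frac1k. \tag{1}
$$

*Proof.* Let $F_p(u)$ be the probability that an attempt of $p$ has reward at most $u$. Then
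$$
J_M(p)=\int_0^1(1-F_p^k)\,du,\qquad \mathbb E_yG(q,y)=\int_0^1F_p^{k-1}(1-F_q)\,du .
$$
Convexity of $F\mapsto F^k$ gives concavity. It also gives $F_p^k-F_q^k\le kF_p^{k-1}(F_p-F_q)$, which is the first inequality. The second follows from $F^{k-1}(1-F)\le1/k$. ∎

By concavity, if an algorithm has average regret at most $\varepsilon$, then outputting the average of its $w_t$ is $\varepsilon$-optimal on i.i.d. tasks.

## 3 Large Batches

### 3.1 An Optimistic Replay Estimator

A *log* is a list of $\ell$ independent attempts of a policy $p$ at one task. To *replay* a policy $q$, we run it and answer each pair $e$ with the outcome from the first logged attempt that contains $e$. If no logged attempt contains $e$, the replay is *stuck*.

For the analysis, we answer unlogged pairs with fresh outcomes. This defines the *completed replay* $\tilde x$.

**Lemma 2.** *The completed replay has the law of an attempt of $q$, and*
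$$
\mathbb P[\text{stuck}]\le\sum_eq(e)\min\Big\{1,\frac1{(\ell+1)p(e)}\Big\}. \tag{2}
$$
*In particular, $\mathbb P[\text{stuck}]\le d/(\ell+1)$ when $q=p$.*

*Proof.* Draw independent outcomes $\tau(e)\sim P(\cdot|e)$ in advance. Generate an infinite log, using $\tau(e)$ at the first visit to $e$ and fresh outcomes at later visits. Each outcome is independent of everything before its use, so the logged attempts are i.i.d. from $p$.

Run $q$ against the table $\tau$. This realizes $\tilde x$. No pair is used twice in an attempt, so $\tilde x$ has the law of an attempt of $q$.

Let $e_1,e_2,\dots$ be the pairs of $\tilde x$. Let $W_j$ be the length of the shortest initial part of the log that contains $e_1,\dots,e_j$, with $W_0=0$. Let $W$ be the last of these values. The replay on $\ell$ attempts is stuck exactly when $W\ge\ell+1$.

Fix the private randomness of $q$. Then $W_{j-1}$ is a stopping time for the log. When it is finite, the first $W_{j-1}$ attempts determine whether $e_j$ exists and what it is. Given those attempts, $W_j-W_{j-1}$ is either zero or geometric with mean $1/p(e_j)$. Truncating each increment at $\ell+1$ gives
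$$
(\ell+1)\,\mathbb P[W\ge\ell+1]\le\mathbb E\sum_j\min\Big\{\ell+1,\frac1{p(e_j)}\Big\}=\sum_eq(e)\min\Big\{\ell+1,\frac1{p(e)}\Big\}.
$$
This is (2). When $q=p$, each term of the last sum is at most one. ∎

The *optimistic reward* $\bar g(q)$ equals $1$ if the replay is stuck and $g(\tilde x)$ otherwise. The learner can compute it without further access to the task.

### 3.2 Learning from Replays

Let $n\ge k$ and $\ell=n-k+1$. Start with uniform $w_1$. On task $t$, draw $n$ attempts from $w_t$. Let $y_t$ be the best reward among the first $k-1$, and use the other $\ell$ as the log. Set $r_t(\pi)=(\bar g(\pi)-y_t)_+$ and update
$$
w_{t+1}(\pi)\propto w_t(\pi)\,\big(1+\eta\,r_t(\pi)\big). \tag{3}
$$

**Theorem 1.** *For $\eta\in(0,1]$, every class $\Pi$ and every sequence of tasks, the average regret is at most*
$$
\frac\eta2+\frac{3k\ln|\Pi|}{2\eta T}+\frac{3kd}{2(n-k+2)} .
$$
*With $\eta=\varepsilon/2$, this is at most $\varepsilon$ whenever $n\ge4kd/\varepsilon$ and $T\ge12k\ln|\Pi|/\varepsilon^2$.*

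*Proof.* Since $w_{T+1}(\pi)\le1$,
$$
\sum_t\ln\big(1+\eta r_t(\pi)\big)\le\ln|\Pi|+\eta\sum_t\langle w_t,r_t\rangle. \tag{4}
$$
For $r\in[0,1]$ we have $\ln(1+\eta r)\ge r\ln(1+\eta)\ge\eta r/(1+\eta/2)$.

Write $G_t(q)$ for the expectation of $G(q,y_t)$ on task $M_t$, given the past and $M_t$. The level $y_t$ is conditionally independent of the log. Also
$$
g(\tilde x)\le\bar g\le g(\tilde x)+\mathbf 1\{\text{stuck}\}.
$$
By Lemma 2, the conditional mean of $r_t(\pi)$ is therefore at least $G_t(\pi)$, and that of $\langle w_t,r_t\rangle$ is at most $G_t(w_t)+d/(\ell+1)$. Hence, for every $\pi\in\Pi$,
$$
\mathbb E\sum_tG_t(\pi)\le\Big(1+\frac\eta2\Big)\Big(\mathbb E\sum_tG_t(w_t)+\frac{dT}{\ell+1}+\frac{\ln|\Pi|}\eta\Big). \tag{5}
$$
Average over $\pi\sim w^*$, subtract $\mathbb E\sum_tG_t(w_t)$, and apply both parts of (1). This proves the bound. With the stated parameters, its three terms are at most $\varepsilon/4$, $\varepsilon/4$ and $\varepsilon/2$. ∎

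The log may say nothing about the best policy. In that case the policy's replay is stuck, and it receives the largest possible score. The proof needs accurate replays only on average under $w_t$, which is what independent sampling provides.

This exploration has a pass@k interpretation of its own. In a deterministic task, $\pi$ is stuck with probability at most $\sum_e\pi(e)(1-w_t(e))^\ell$. Up to scale, this is the derivative in the weight of $\pi$ of the summed pass@$(\ell+1)$ for the subgoals "visit $e$".

A large $k$ also gives a task-by-task guarantee for the cumulative solve rate studied in [1].

**Corollary 1.** *Let the rewards be binary, and take $k=\lceil n/2\rceil$ and $\eta=1$. For every $\pi\in\Pi$, the expected number of tasks on which an independent attempt of $\pi$ succeeds while all $n$ of the learner's attempts fail is at most*
$$
\frac{3(d+1)}n\,T+\frac32\ln|\Pi| .
$$

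*Proof.* That number is at most the left side of (5). Use $G_t(w_t)\le1/k\le2/n$ and $\ell+1\ge n/2$. ∎

Optimizing pass@1 cannot give this guarantee. If one policy solves 60% of the tasks and another solves the rest, the best mixture for pass@1 discards the second.

### 3.3 Replacing the Weights by an Optimizer

The update (3) enumerates $\Pi$. For i.i.d. tasks, we can instead use a *planning oracle*. Given finitely many prompts with known deterministic simulators, the oracle returns a policy in $\Pi$ with the largest average expected reward.

**Theorem 2.** *If $n\ge9kd/\varepsilon$, there is an $\varepsilon$-optimal learner that draws each batch independently from a mixture over $\Pi$, makes $\tilde O(k^2d^2/\varepsilon^3)$ oracle calls, and uses $O(k^2\ln|\Pi|/\varepsilon^2)$ tasks per call.*

The proof is in Appendix A.1.

## 4 Small Batches

### 4.1 An Exponential Lower Bound

The next bound applies to every learner. In particular, it may use policies outside $\Pi$ and adapt each attempt to earlier attempts at the same task.

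**Theorem 3.** *Let $\varepsilon\le1/32$ and $m=kd/(n\varepsilon)$. There is a class with $|\Pi|\le2^d$ such that any learner that is $\varepsilon$-optimal for every task distribution has*
$$
\log_2T\ge\min\Big\{\frac m{128},\frac{\sqrt d}4\Big\}-3 .
$$

*Proof.* Let $h$ be the integer part of the minimum. We may assume $h\ge2$. Put $A=\lfloor(d-1)/(2h)\rfloor$ and $\lambda=8\varepsilon/k$. Since $n\lambda=8d/m$, the choice of $h$ gives
$$
A\ge\frac d{4h}\ge2(n\lambda+h). \tag{6}
$$

*The tasks.* The prompt is empty. The start state has one action. With probability $1-\lambda$ it ends the attempt with reward zero, and otherwise the attempt *enters* state $(1,0)$.

A task is specified by bits $c(i,a)$ for $1\le i\le h$ and $1\le a\le A$. In state $(i,z)$, action $a$ leads to $(i+1,\,z\oplus c(i,a))$. On reaching $(h+1,z)$, the attempt ends with reward $z$. There are at most $2hA+1\le d$ pairs.

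Let $\Pi$ consist of the $A^h\le 2^d$ fixed action sequences $\theta$. Under $\mathcal D_0$ the bits are independent and uniform. Under $\mathcal D_\theta$ they are conditioned on $\bigoplus_ic(i,\theta_i)=1$. Any set of bits that omits some $c(i,\theta_i)$ has the same law under both distributions.

*A good policy must find $\theta$.* Under $\mathcal D_\theta$,
$$
J(\theta)=1-(1-\lambda)^k\ge8\varepsilon(1-4\varepsilon)\ge7\varepsilon .
$$
For any policy $p$, let $u_p(\theta)$ be the probability under $\mathcal D_0$, given entry, that its actions are $\theta$. Then $\sum_\theta u_p(\theta)=1$.

Under $\mathcal D_0$, the reward after entry is a fair bit independent of the actions, because the last bit is fresh. Attempts whose actions differ from $\theta$ have the same probabilities under $\mathcal D_\theta$. So under $\mathcal D_\theta$, an attempt of $p$ succeeds with probability $\lambda(1+u_p(\theta))/2$. A union bound gives $J(p)\le4\varepsilon(1+u_p(\theta))$. An $\varepsilon$-optimal learner therefore satisfies
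$$
\mathbb E_\theta\,u_{\hat p}(\theta)\ge\tfrac12\quad\text{for every }\theta. \tag{7}
$$

*Few tasks reveal $\theta$.* Say that a task *exposes* $\theta$ if, for each $i$, some attempt at that task takes action $\theta_i$ at step $i$. The learner observes only the bits of the actions it takes. A training transcript in which no task exposes $\theta$ thus has the same probability under $\mathcal D_0$ and $\mathcal D_\theta$. Hence
$$
\mathbb E_\theta\,u_{\hat p}(\theta)\le\mathbb E_0\,u_{\hat p}(\theta)+\mathbb P_0[\text{some task exposes }\theta]. \tag{8}
$$

If $S$ attempts enter a task, it exposes at most $S^h$ sequences. Whatever the learner does, $S$ is binomial with parameters $n$ and $\lambda$. Expand $S^h$ as a sum of products of entry indicators. Each successive factor either repeats one of at most $h$ earlier indicators or is new, so $\mathbb ES^h\le(n\lambda+h)^h$.

Averaging (8) over $\theta$ and using (6) and (7) gives
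$$
\tfrac12\le A^{-h}+T\Big(\frac{n\lambda+h}A\Big)^h\le\tfrac14+T2^{-h}.
$$
Thus $T\ge2^{h-2}$. ∎

### 4.2 An Extrapolated Replay Estimator

To match Theorem 3, we imitate a long log by a signed combination of short ones. We use three lemmas, which are proved in Appendix A. The first allows signed scores in the update.

**Lemma 3.** *Let $\beta\in(0,1/2]$ and $v\ge1$. Suppose that for every task, every $w$ and every $y\in[0,1]$, a log of $\ell$ attempts from $w$ yields scores $R(\pi,y)$ with*
$$
\mathbb ER(\pi,y)\ge G(\pi,y)-\beta,\qquad \sum_\pi w(\pi)\,\mathbb ER(\pi,y)\le G(w,y)+2\beta,\qquad \mathbb ER(\pi,y)^2\le v. \tag{9}
$$
*Run (3) with $\eta=\beta/(2v)$ and with $r_t(\pi)$ equal to $R(\pi,y_t)$ clipped to $[-v/\beta,v/\beta]$. The average regret is at most $6k\beta$ once $T\ge4v\ln|\Pi|/\beta^2$.*

The second approximates a high power by low powers. Here $\|f\|$ denotes the maximum of $|f|$ on $[0,1]$.

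**Lemma 4.** *Let $N$ be a power of two, let $\Gamma\ge N$, and let $b$ be a positive integer with $b^2\ge2\Gamma$. There is a polynomial $Q$ of degree at most $\min\{b,N\}$ with $\|Q(z)-z^N\|\le2e^{-\Gamma/N}$ whose coefficients have absolute sum at most $3^{3\Gamma/b}$.*

The third transfers this approximation to a shrinking set of missing pairs.

**Lemma 5.** *Let $K$ be a stochastic matrix indexed by the subsets of a finite set, with $K(U,U')=0$ unless $U'\subseteq U$. For every polynomial $f$ of degree at most $N$, where $N\ge1$,*
$$
\sum_{U'}|f(K)(U,U')|\le e\,(2N^2)^{|U|}\,\|f\| .
$$

The cost of extrapolation grows with both the length of the imitated log and the number of pairs still missing. We therefore work in stages. Each stage doubles the first quantity and halves the second.

Fix $\beta\in(0,1/2]$. Let $B$ be the least positive integer with $2^B>dB^2/\beta$, and put
$$
s_i=\big\lfloor2^{-i}dB^2/\beta\big\rfloor\quad(0\le i\le B),\qquad\Gamma=8dB^3/\beta .
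$$
Then $2\le B=O(\ln(d/\beta))$, $s_0\ge d$ and $s_B=0$. Minimality of $B$ gives $2^B\le2dB^2/\beta$.

Given sizes $j=(j_1,\dots,j_B)$, take $B$ independent logs of those sizes and replay $\pi$ on their concatenation. Let $U_i$ be the set of pairs of $\tilde x$ that are absent from the first $i$ logs. *Accept* the replay if $|U_i|\le s_i$ for all $i$, and set
$$
Z_j(\pi,y)=\mathbf 1\{\text{accept}\}\,\big(1-(g(\tilde x)-y)_+\big).
$$
A stuck replay is rejected because $s_B=0$, so the learner can compute $Z_j$.

We would like to use the sizes $j^*=(2,4,\dots,2^B)$, which may exceed the batch. Instead, split the actual log into $B$ parts of $b=\lfloor\ell/B\rfloor$ attempts. Compute $Z_j$ from the first $j_i$ attempts of each part $i$. Let $Q_i(z)=\sum_a\nu_i(a)z^a$ be the polynomial of Lemma 4 for $N=2^i$. The estimator is
$$
R(\pi,y)=1-\sum_{j\in\{0,\dots,b\}^B}\Big(\prod_{i=1}^B\nu_i(j_i)\Big)Z_j(\pi,y). \tag{10}
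$$

**Theorem 4.** *Let $m=kd/(n\varepsilon)$ and $L=\ln(3kd/\varepsilon)$. There is an absolute constant $C$ with the following property. If $n\ge2k$ and $n\ge CmL^5$, then the algorithm of Lemma 3, with the scores (10) and $\beta=\varepsilon/(6k)$, has average regret at most $\varepsilon$ on every sequence of*
$$
T\ge\exp\big(C(1+m)L^5\big)\ln|\Pi|
$$
*tasks.*

*Proof.* We have $\ell\ge n/2$ and $B=O(L)$. For large enough $C$, the hypothesis gives $\ell^2\ge64dB^5/\beta$. Hence $b\ge\ell/(2B)$ and $b^2\ge2\Gamma$, so Lemma 4 applies. We verify (9).

*The ideal sizes.* By Lemma 2, $1-\mathbb EZ_{j^*}(\pi,y)\ge G(\pi,y)$. The excess is at most the probability of rejection. When $\pi\sim w$, a pair in $U_i$ both belongs to $\tilde x$ and is absent from log $i$, so
$$
\mathbb E|U_i|\le\sum_e\min\big\{w(e),(1-w(e))^{2^i}\big\}\le dB\,2^{-i}.
$$
Indeed, if $w(e)>B2^{-i}$, then the second entry is at most $\exp(-B)\le2^{-i}$. Markov's inequality gives $\mathbb P[|U_i|>s_i]\le\beta/B$. The rejection probability under $w$ is therefore at most $\beta$.

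The first two conditions of (9) now follow if we show that
$$
\big|\mathbb ER(\pi,y)-1+\mathbb EZ_{j^*}(\pi,y)\big|\le\beta. \tag{11}
$$

*A Markov chain of missing pairs.* Fix a possible attempt $x$, with set of pairs $U_0$ and outcomes $(o_e)_{e\in U_0}$. For $U'\subseteq U\subseteq U_0$, consider the event that one attempt of $w$ visits exactly $U\setminus U'$ among the pairs of $U$ and receives $o_e$ at each of them. Define $K(U,U')$ as the probability of this event divided by $\prod_{e\in U\setminus U'}P(o_e|e)$. All other entries of $K$ are zero.

The matrix $K$ is stochastic. To see this, run the attempt against an independent table of outcomes. The unvisited entries are independent of the attempt. So $K(U,\cdot)$ is the law of the unvisited part of $U$, conditioned on the table agreeing with $x$ on $U$.

The replay produces $x$ without getting stuck exactly when $\pi$ chooses the actions of $x$ and the first logged outcome at each $e\in U_0$ is $o_e$. The logged attempts are independent, and each pair is first visited once. Multiplying their probabilities gives
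$$
\mathbb P[\tilde x=x,\ \text{accept}]=\mathbb P_\pi[x]\sum_{\substack{U_1,\dots,U_B\\|U_i|\le s_i}}\ \prod_{i=1}^BK^{j_i}(U_{i-1},U_i), \tag{12}
$$
where $\mathbb P_\pi[x]$ is the probability that a real attempt of $\pi$ equals $x$. The signed combination in (10) replaces each $K^{j_i}$ by $Q_i(K)$.

*The extrapolation error.* Both $2^i$ and $2^is_{i-1}$ are at most $2dB^2/\beta$. Also $B/\beta\le2^B$ and $B\ge2$. Thus
$$
2^i\Big(\ln\frac{4eB}\beta+s_{i-1}\ln(2\cdot4^i)\Big)\le\frac{2dB^2}\beta\big(\ln(4e)+(3B+1)\ln2\big)\le\Gamma .
$$
By Lemmas 4 and 5, every row of $Q_i(K)-K^{2^i}$ with $|U|\le s_{i-1}$ has absolute sum at most
$$
e\,(2\cdot4^i)^{s_{i-1}}\cdot2\exp(-\Gamma/2^i)\le\frac\beta{2B}.
$$

In (12), factor $i$ is restricted to rows with $|U|\le s_{i-1}$ and columns with $|U'|\le s_i$. Each restricted $K^{2^i}$ has absolute row sums at most one. Replacing all the factors therefore changes the sum by at most $(1+\beta/(2B))^B-1\le\beta$. Multiply by $\mathbb P_\pi[x]\,(1-(g(x)-y)_+)$ and sum over $x$ to obtain (11).

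*The second moment.* By Lemma 4,
$$
|R|\le1+3^{3B\Gamma/b}\le2\cdot3^{48dB^5/(\beta\ell)}\le2\cdot3^{576mB^5}.
$$
So (9) holds with $v=4\exp(O(mL^5))$, and Lemma 3 completes the proof. ∎

### 4.3 The Trade-off Between Attempts and Tasks

Let $T^*$ be the least number of tasks that allows $\varepsilon$-optimal learning for every task distribution and every class with $|\Pi|\le2^d$.

**Corollary 2.** *Let $\varepsilon\le1/32$. If $m\le1/4$, then $T^*=O(kd/\varepsilon^2)$. There is an absolute constant $C$ such that, for $1\le m\le\sqrt d/(CL^3)$,*
$$
\frac m{128}-3\ \le\ \log_2T^*\ \le\ CmL^5 .
$$
*Both upper bounds are attained with independent on-policy attempts.*

*Proof.* Apply Theorems 1, 3 and 4. In the second range we have $n\ge2k$ and $n\ge d/m\ge C^2mL^6$, so the hypothesis of Theorem 4 holds for large enough $C$. ∎

In particular, suppose that $k$ and $1/\varepsilon$ are polynomial in $d$. Polynomially many tasks then suffice when $n\ge4kd/\varepsilon$, and by Theorem 3 they require $n=\Omega(kd/(\varepsilon\ln d))$.

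## 5 Infinite State Spaces

The number of pairs enters Theorem 1 only through the probability of getting stuck. This probability can also be small when no state is ever seen twice. In this section, attempts have finite length and all maps are assumed measurable.

### 5.1 Deterministic Tasks

Suppose that each task has an outcome map $f:e\mapsto o$ from a known class $\mathcal F$. The *star number* $\mathfrak s$ of $\mathcal F$ [24] is the largest $s$ for which there are pairs $e_1,\dots,e_s$ and maps $f_0,\dots,f_s\in\mathcal F$ such that, for $1\le i,j\le s$, we have $f_i(e_j)\ne f_0(e_j)$ exactly when $i=j$.

For example, let the next state and reward be an unknown linear function of known features $\phi(e)\in\mathbb R^D$. The vectors $\phi(e_i)$ must then be linearly independent, so $\mathfrak s\le D$ for every horizon.

Let the replay answer a pair whenever all maps in $\mathcal F$ that are consistent with the log agree on it.

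**Theorem 5.** *With this replay, Theorem 1 and Corollary 1 hold with $\mathfrak s$ in place of $d$.*

*Proof.* We use a leave-one-out argument of the kind used for disagreement regions [25]. The completed replay is a real attempt, independent of the log. When the replayed policy is $w$, we thus have $\ell+1$ i.i.d. attempts.

Call attempt $i$ *novel* if it contains a pair $e_i$ that the other attempts do not determine. Some $f_i\in\mathcal F$ then differs from the true map at $e_i$ and agrees with it on all the other attempts. These pairs and maps form a star, so at most $\mathfrak s$ attempts are novel. By symmetry, the replay is stuck with probability at most $\mathfrak s/(\ell+1)$. The proofs in Section 3.2 use nothing more. ∎

### 5.2 Linear Tasks

A task is *linear* [26] if its attempts have $H$ steps and, at step $i$, we have $P(\cdot|e)=\langle\phi(e),\mu_i\rangle$. The features $\phi(e)\in\mathbb R^D$ are known. The vectors of signed measures $\mu_i$ are unknown and may change arbitrarily from task to task.

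**Theorem 6.** *For linear tasks, $n\ge7kDH^3/\varepsilon$ independent on-policy attempts per task give average regret at most $\varepsilon$ after $O(k^2\ln|\Pi|/\varepsilon^2)$ tasks.*

The proof is in Appendix A.5.

## 6 Conclusions and Outlook

A batch of independent attempts can turn an exponentially hard RL problem into a statistically easy one. The change occurs at about $kd/\varepsilon$ attempts per task. Above this size, replay and marginal gains compete with any finite policy class. Below it, the number of tasks grows exponentially with the shortfall, and sequential search does not prevent this.

These guarantees are statistical or relative to an oracle. They do not show that gradient ascent on a neural policy attains the same rates, and computation can be hard even when every task is fully revealed [20]. It remains to close the logarithmic gap in Corollary 2 and to determine the exponent for $m>\sqrt d$. Our lower bound also uses one random transition, and we do not know whether parallel attempts need the factor $k/\varepsilon$ on deterministic tasks.

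## A Additional Theoretical Statements and Proofs

### A.1 Proof of Theorem 2

We use a Frank–Wolfe argument with an exploration potential, in the spirit of [27]. Let
$$
c=\lceil8kd/\varepsilon\rceil,\qquad \kappa=k^2+2kcd,\qquad \gamma=\frac{\varepsilon}{2\kappa}.
$$
Use logs of length $\ell=c-1$ and ignore any surplus attempts.

Start from any mixture $w$. In each iteration, sample from $w$ on $T_0=\lceil32k^2\ln(2|\Pi|)/\varepsilon^2\rceil$ fresh tasks. Each task yields a deterministic replay simulator with reward $(\bar g-y)_+$. Let $\hat\pi$ be the oracle's answer for these simulators, and replace $w$ by $(1-\gamma)w+\gamma\hat\pi$. At the end, output the average of the mixtures used for sampling.

Fix an iteration. Let $\bar R(\pi)$ be the mean simulator reward of $\pi$ on a random task, and let $\bar G(\pi)=\mathbb E_{M,y}G(\pi,y)$. Lemma 2 and the inequality $\min\{1,1/z\}\le2/(1+z)$ give
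$$
\bar G(\pi)\le\bar R(\pi)\le\bar G(\pi)+2\,\mathbb E_M\sum_e\frac{\pi(e)}{1+c\,w(e)} .
$$
Hoeffding's maximal inequality gives, for every $w^*$,
$$
\mathbb E\bar R(\hat\pi)\ge\max_\pi\bar R(\pi)-\sqrt{2\ln(2|\Pi|)/T_0}\ge\bar G(w^*)-\frac\varepsilon{4k}.
$$

Define the potential
$$
\Phi(w)=J(w)+\frac{2k}c\,\mathbb E_M\sum_e\ln\big(1+c\,w(e)\big),
$$
which lies in $[0,1+\ln(1+c)]$. By the integral formulas in the proof of Lemma 1, its derivative along the segment from $w$ to $\hat\pi$ is
$$
k\big(\bar G(\hat\pi)-\bar G(w)\big)+2k\,\mathbb E_M\sum_e\frac{\hat\pi(e)-w(e)}{1+c\,w(e)}\ \ge\ k\big(\bar R(\hat\pi)-\bar G(w)\big)-\frac{2kd}c .
$$
By (1), the expectation of this derivative is at least $J(w^*)-J(w)-\varepsilon/2$. The second derivative along the segment is at least $-\kappa$. Each iteration therefore raises $\Phi$ in expectation by at least
$$
\gamma\big(J(w^*)-J(w)-3\varepsilon/4\big).
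$$
Summing over $\lceil4(1+\ln(1+c))/(\gamma\varepsilon)\rceil$ iterations shows that the average expected gap is at most $\varepsilon$. Concavity of $J$ finishes the proof. ∎

### A.2 Proof of Lemma 3

Clipping changes the mean of a score by at most $(\beta/v)\,\mathbb ER^2\le\beta$. It also ensures $\eta|r_t|\le1/2$, so (4) holds. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$
\mathbb E\sum_t\big(r_t(\pi)-\langle w_t,r_t\rangle\big)\le\frac{\ln|\Pi|}\eta+\eta vT\le\beta T .
$$
By (9), the conditional mean of $r_t(\pi)$ is at least $G_t(\pi)-2\beta$, and that of $\langle w_t,r_t\rangle$ is at most $G_t(w_t)+3\beta$. Hence $\mathbb E\sum_t(G_t(\pi)-G_t(w_t))\le6\beta T$. Average over $\pi\sim w^*$ and apply (1). ∎

### A.3 Proof of Lemma 4

If $N\le b$, take $Q(z)=z^N$. Otherwise we rescale the Newman–Rivlin approximation of a monomial, in the form given in [28].

Let $a$ be the largest power of two with $a\le b^2/(2\Gamma)$. Then $1\le a<N$, so $a$ divides $N$. Let $Y$ be a sum of $N/a$ independent uniform signs, and let $\mathsf T_j$ be the Chebyshev polynomials. The identity $\mathbb E\cos(Y\varphi)=(\cos\varphi)^{N/a}$ gives $z^N=\mathbb E\,\mathsf T_{|Y|}(z^a)$. Put
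$$
\Delta=\sqrt{2\Gamma/a},\qquad Q(z)=\mathbb E\big[\mathsf T_{|Y|}(z^a)\,\mathbf 1\{|Y|\le\Delta\}\big].
$$
The degree of $Q$ is at most $N$ and at most $a\Delta\le b$. Since $|\mathsf T_j|\le1$ on $[0,1]$, Hoeffding's inequality bounds the error by
$$
2\exp\big(-a\Delta^2/(2N)\big)=2\exp(-\Gamma/N).
$$
The recurrence $\mathsf T_{j+1}=2z\mathsf T_j-\mathsf T_{j-1}$ shows that the coefficients of $\mathsf T_j$ have absolute sum at most $3^j$. Finally, $a>b^2/(4\Gamma)$ gives $\Delta\le3\Gamma/b$. ∎

### A.4 Proof of Lemma 5

We use the path formula for a polynomial of a triangular matrix:
$$
f(K)(U,U')=\sum_{U=V_0\supsetneq\dots\supsetneq V_j=U'}f\big[K(V_0,V_0),\dots,K(V_j,V_j)\big]\prod_{i=1}^jK(V_{i-1},V_i).
$$
The sum is over chains of every length $j\ge0$, and the brackets denote divided differences.

To check the formula for $f(z)=z^a$, note that the divided difference is the sum of all monomials of degree $a-j$ in its arguments. These monomials count the ways of inserting stationary steps into the chain. The general case follows by linearity.

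The diagonal entries lie in $[0,1]$, so each divided difference has absolute value at most $\|f^{(j)}\|/j!$. A. A. Markov's inequality states that $\|f'\|\le2N^2\|f\|$ for polynomials of degree at most $N$. Iterating it gives $\|f^{(j)}\|\le(2N^2)^j\|f\|$.

For fixed $j$, the products sum to at most one over all chains starting at $U$, because $K$ is stochastic. Also $j\le|U|$. Summing over $j$ proves the lemma. ∎

### A.5 Proof of Theorem 6

Split the log into $H$ parts of $b=\lfloor\ell/H\rfloor$ attempts. From part $i$, keep only the pairs $e_{i1},\dots,e_{ib}$ taken at step $i$ and their outcomes $o_{i1},\dots,o_{ib}$. Given all the kept pairs, the kept outcomes are independent with $o_{ij}\sim P(\cdot|e_{ij})$.

Call a pair $e$ at step $i$ *covered* if
$$
\phi(e)=\sum_jc_j(e)\,\phi(e_{ij})\quad\text{with}\quad\sum_jc_j(e)^2\le1/H,
$$
and take the coefficients of least norm. Linearity gives $P(\cdot|e)=\sum_jc_j(e)P(\cdot|e_{ij})$.

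Extend the policies and $g\in[0,1]$ arbitrarily to impossible histories. Fix $\pi$ and $y$. For a complete history $x$, put $Z(x)=1-(g(x)-y)_+$. For a history $x$ just before step $i$, put
$$
Z(x)=\mathbb E_{e\sim\pi(\cdot|x)}\Big[\mathbf 1\{e\text{ covered}\}\sum_jc_j(e)\,Z(x,e,o_{ij})\Big].
$$
The score is $R(\pi,y)=1-Z(\varnothing)$.

*Moments.* Condition on the kept pairs. Suppose that $\mathbb EZ^2\le v_{i+1}$ for every fixed history just before step $i+1$. Given the outcomes in the later parts, the inner sum has independent terms, and its mean is $\mathbb E_{o\sim P(\cdot|e)}Z(x,e,o)$. The square of this conditional mean has expectation at most $v_{i+1}$. The conditional variance has expectation at most $v_{i+1}/H$.

By Jensen's inequality and backward induction, $\mathbb EZ(\varnothing)^2\le(1+1/H)^H<3$, so $\mathbb ER^2\le8$. The same induction gives
$$
\mathbb EZ(\varnothing)=\mathbb E_{x\sim\pi}\big[\mathbf 1\{\text{all pairs of }x\text{ are covered}\}\,(1-(g(x)-y)_+)\big].
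$$
Thus $\mathbb ER(\pi,y)\ge G(\pi,y)$. The excess is at most the probability that an independent attempt of $\pi$ contains an uncovered pair.

*Coverage.* Consider an independent attempt of $w$. Its feature vector at step $i$ and the $b$ kept feature vectors are i.i.d. Stack them as the rows $\phi_0,\dots,\phi_b$ of a matrix, and let $\Lambda$ be the orthogonal projection onto its column space. Then
$$
\phi_a=\sum_j\Lambda_{aj}\phi_j,\qquad\sum_{j\ne a}\Lambda_{aj}^2=\Lambda_{aa}(1-\Lambda_{aa}).
$$
If $\Lambda_{aa}\le1/(H+1)$, then $\phi_a$ is a combination of the other rows with squared coefficient norm $\Lambda_{aa}/(1-\Lambda_{aa})\le1/H$. The trace of $\Lambda$ is at most $D$, so at most $D(H+1)$ rows fail this condition.

By symmetry and a union bound over the steps, the attempt contains an uncovered pair with probability at most
$$
\frac{DH(H+1)}{b+1}\le\frac{2DH^3}{\ell}.
$$
With $\beta=\varepsilon/(6k)$, the hypothesis gives $\ell\ge DH^3/\beta$. So (9) holds with $v=8$, and Lemma 3 applies. ∎

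## B Implementation

The following functions perform one update of Section 3.2. An attempt is a list of `(pair, outcome)` tuples.

```python
import numpy as np

def optimistic_reward(policy, prompt, start, table, g):
  state, history = start, []
  while state is not None:
    pair = (state, policy(prompt, history, state))
    if pair not in table:
      return 1.0  # The replay is stuck.
    history.append((pair, table[pair]))
    state = table[pair].next_state
  return g(history)

def update(w, policies, prompt, start, attempts, g, k, eta):
  y = max((g(x) for x in attempts[:k - 1]), default=0.0)
  table = {}
  for x in attempts[k - 1:]:
    for pair, outcome in x:
      table.setdefault(pair, outcome)
  g_bar = np.array([optimistic_reward(pi, prompt, start, table, g)
                    for pi in policies])
  w = w * (1 + eta * np.maximum(g_bar - y, 0.0))
  return w / w.sum()
```
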